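# The price of an exact PoPEx weight – A fourth-root law for random-path simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Geostatistical simulators visit the pixels of a grid in random order, and the probability of producing a given pattern usually depends on this order. The exact importance weight of the **Posterior Population Expansion (PoPEx)** sampler therefore contains an average over all $k!$ orderings of its $k$ conditioning data. We determine the worst-case cost of this average when the simulator is accessed through queries to its conditional probabilities.

Suppose that moving one datum within the path changes the probability of the pattern by a factor of at most $e^D$, where $D\to0$ and $kD^2/\log k\to\infty$. Computing the weight to a fixed relative accuracy then requires $\exp\big((1/32+o(1))kD^2\big)$ queries, and a Metropolis scheme attains this number. If all queries are chosen in advance, the optimal constant is $1/8$ and is attained by plain Monte Carlo. Adaptivity thus reduces the cost to its fourth root and no further. We also obtain the exact trade-off between the exponents of cost and error, and extend the lower bound to posterior predictions.

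**Keywords:** adaptive importance sampling, sequential simulation, random path, query complexity, bounded differences

# Chapter 1. Introduction

## 1.1 Motivation

In many hydrogeological inverse problems, the prior distribution is only known through a simulation tool. The PoPEx algorithm [Jäggli, 2018] steers such a tool by imposing synthetic hard conditioning data and compensates for them with importance weights. Its convergence analysis assumes that these weights are exact.

For a random-path simulator, equations (4.19) and (4.20) of Jäggli [2018] express the weight through a sum over all orderings of the hard data. This sum is then replaced by a product of marginal probabilities, with the advice to keep the data few and far apart. We ask how far a better algorithm could relax this restriction.

### Earlier Work

If all conditional probabilities derive from one joint distribution, the terms of the sum are equal and one of them suffices. Estimating this term from conditional samples is studied by Adar et al. [2025] and Adar [2025], with costs that are polynomial in $k$ for typical binary patterns. A limited search neighborhood already destroys the equality of the terms. The same average over orderings appears in order-agnostic density models [Uria et al., 2014].

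The sum is a partition function whose energy has bounded differences. Independent sampling for such problems is well understood [Chatterjee and Diaconis, 2018, Block and Shetty, 2026] and here leads to about $\exp(kD^2/8)$ evaluations. Much cheaper estimators exist if one can sample the tempered distributions [Harris and Kolmogorov, 2025], but a simulator does not provide such samples. We are not aware of an earlier lower bound for the sum over paths, nor of a method with a constant below $1/8$ for general functions with bounded differences.

## 1.2 Preview and Scope

Let $D\to0$ and $kD^2/\log k\to\infty$, and fix $0\le\alpha<1$. We show that computing the logarithm of the weight up to an error of $\alpha kD^2/16+1$ has worst-case query cost

$$\exp\Big(\big((1-\alpha)^2/32+o(1)\big)\,kD^2\Big).$$

The lower bound covers all adaptive randomized algorithms. It already holds for binary simulators whose conditional probabilities all lie within $D^{3/2}$ of $1/2$.

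Chapter 2 defines the problem and chapter 3 constructs the difficult simulators. Chapter 4 provides the matching algorithms and concludes with theorem 4.4.3. Chapter 5 draws the consequences for PoPEx, and chapter 6 discusses the limitations.

# Chapter 2. The Weight Problem

## 2.1 Sequential Simulators

Consider a finite grid and a finite set of facies. A **sequential simulator** assigns a distribution of the facies, called a **kernel**, to every partial configuration $h$ and every uninformed pixel $i$. A simulation visits the uninformed pixels in uniformly random order and draws each value from the current kernel.

Fix hard data $\mathbf{hd}=(I,\mathbf v)$ with $I=\{1,\dots,k\}$. For $S\subset I$ and $i\in I\setminus S$, let $p(S,i)$ be the probability of drawing $v_i$ when exactly the data in $S$ are informed. We assume $p(S,i)>0$. The probability of the data along a path $\varsigma$ and its **path average** are

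$$W(\varsigma)=\prod_{j=1}^k p\big(\{\varsigma(1),\dots,\varsigma(j-1)\},\varsigma(j)\big),\qquad Z=\frac1{k!}\sum_{\varsigma}W(\varsigma). \tag{2.1}$$

The quantity $Z$ is the right-hand side of equation (4.19) of Jäggli [2018]. The exact PoPEx weight is $Z$ multiplied by factors that the sampler already knows.

## 2.2 Path Sensitivity

The **path sensitivity** is at most $D$ if

$$|\log W(\varsigma)-\log W(\varsigma')|\le D$$

whenever $\varsigma'$ arises from $\varsigma$ by removing one datum and reinserting it elsewhere. This does not restrict the dependence between the data. The true conditionals of any positive joint distribution have sensitivity $0$.

**Example 2.2.1** (Nearest neighbor)**.** *Put three data of the same facies at positions $0$, $1$ and $3$ on a line. Let the first pixel take this facies with probability $1/2$. Let every later pixel repeat its nearest informed neighbor with probability $c_r$, where $r$ is their distance. Four paths have $W=c_1c_2/2$ and two have $W=c_1c_3/2$, so the sensitivity is $|\log(c_2/c_3)|$.*

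## 2.3 Cost of a Weight

A **query** names any pair $(h,i)$ and returns its kernel exactly. Let $N(k,D,E)$ be the smallest number of queries with which a randomized algorithm can guarantee

$$\mathbb P\big(|\log\hat Z-\log Z|\le E\big)\ge2/3$$

for every simulator and every set of $k$ data with sensitivity at most $D$. The algorithm knows $k$ and $D$. We write $N_{\rm batch}(k,D,E)$ if all queries must be chosen before any answer is seen.

Put $\Lambda=kD^2$. All asymptotic statements refer to the regime

$$k\to\infty,\qquad D\to0,\qquad \Lambda/\log k\to\infty,\qquad 1/k\le\varepsilon\le1, \tag{2.2}$$

where $\varepsilon$ is an accuracy parameter. Polynomial factors in $k/\varepsilon$ are then $e^{o(\Lambda)}$.

# Chapter 3. Lower Bounds

We construct simulators that reward a rare family of paths, defined by a hidden bisection of the pixels. Hiding a bisection from an oracle is a known device, used for instance by Feige et al. [2011]. Here the reward is spread over a short part of the path and capped. These two choices give the sharp constant.

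## 3.1 A Simulator with a Dead Band

The grid consists of the $k$ data locations, the facies are $0$ and $1$, and $\mathbf v=(1,\dots,1)$. We may assume that $k$ is even, since one can add a pixel with kernel $1/2$ that all other pixels ignore.

Choose an even integer $w\sim k\sqrt D$ and put $\ell=(k-w)/2$. Choose an integer $b\sim kD/4$ with the parity of $\ell$, and put $d=D/(1+\sqrt D)$. For $0\le\theta\le\theta'\le b$, define the ramp

$$F(x)=d\,\min\{(x-\theta)_+,\ \theta'-\theta\}.$$

Let $a\in\{-1,1\}^k$ be **balanced**, which means $\sum_j a_j=0$. The **score** $X(h)$ is the sum of $a_j$ over the pixels that carry facies $1$ in $h$. The simulator $(a,\theta,\theta')$ draws facies $1$ with probability

$$\tfrac12\exp\big(F(X(h))/w\big)$$

if the number of informed pixels lies in $\{\ell,\dots,\ell+w-1\}$, and with probability $1/2$ otherwise. By symmetry, its path average $Z(\theta,\theta')$ does not depend on $a$.

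## 3.2 Properties

**Lemma 3.2.1.** *Let $a$ be uniform among the balanced vectors. For every fixed $S\subset I$ and $x\ge0$,*

$$\mathbb P\Big(\sum_{j\in S}a_j\ge x\Big)\le(k+1)\,e^{-2x^2/k}.$$

*Proof.* For balanced $a$, the event reads $\sum_{j\in S}a_j-\sum_{j\notin S}a_j\ge2x$. For independent fair signs, Hoeffding's inequality bounds the probability of the latter event by $e^{-2x^2/k}$. Such signs are balanced with probability at least $1/(k+1)$. □

**Lemma 3.2.2.** *In the regime (2.2), for large $k$:*

*(i) the sensitivity is at most $D$, and all kernel probabilities lie within $D^{3/2}$ of $1/2$;*

*(ii) $\log\big(2^kZ(\theta,b)\big)\ge\Lambda/8-D\theta-o(\Lambda)$;*

*(iii) if $\theta\le kD/4$, then $\log\big(2^kZ(0,\theta)\big)\le D\theta-2\theta^2/k+o(\Lambda)$.*

*Proof.* With $X_m=a_{\varsigma(1)}+\dots+a_{\varsigma(m)}$, we have

$$\log\big(2^kW(\varsigma)\big)=\frac1w\sum_{m=\ell}^{\ell+w-1}F(X_m). \tag{3.1}$$

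(i) Each term of (3.1) belongs to a datum in the window of positions $\ell+1,\dots,\ell+w$ and depends on its set of predecessors. Each term lies in $[0,db/w]$, and $b/w\le\sqrt D/3$ for large $k$. This gives the claim on the kernels.

Now move one datum $j$. The predecessors of any other datum change by at most the element $j$. If that datum stays in the window, its term changes by at most $d/w$. Apart from $j$, at most one datum enters the window and at most one leaves it. The total change is therefore at most $d+3db/w\le d(1+\sqrt D)=D$.

(ii) Along a uniform path, the signs form a uniform balanced sequence. Consider the event that

- the first $\ell$ signs sum to $b$;
- the next $w$ signs have non-negative partial sums and total $0$;
- the last $\ell$ signs sum to $-b$.

On this event, (3.1) equals $d(b-\theta)\ge\Lambda/4-D\theta-o(\Lambda)$. Counting the middle part with a Catalan number, the event has probability at least

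$$2^{-k}\binom{\ell}{(\ell+b)/2}^2\frac1{w/2+1}\binom w{w/2}\ \ge\ (k+1)^{-4}\,e^{-2\ell J(b/\ell)}.$$

Here we used the standard entropy bound for binomial coefficients, with

$$J(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]=x^2/2+O(x^4).$$

Since $b/\ell\to0$, we have $2\ell J(b/\ell)\sim b^2/\ell\sim\Lambda/8$, and (ii) follows.

(iii) By (3.1) and convexity, $2^kZ\le\max_m\mathbb E\,e^{F(X_m)}$. Each $X_m$ satisfies the tail bound of lemma 3.2.1, so that

$$\mathbb E\,e^{F(X_m)}\le1+(k+1)\sum_{x=1}^k\exp\big(D\min(x,\theta)-2x^2/k\big).$$

The function $Dx-2x^2/k$ increases on $[0,kD/4]$. Every exponent is thus at most $D\theta-2\theta^2/k$, which is non-negative. □

## 3.3 Number of Queries

**Proposition 3.3.1.** *In the regime (2.2) and for fixed $0\le\alpha<1$,*

$$\log N(k,D,\alpha\Lambda/16+\varepsilon)\ge\Big(\frac{(1-\alpha)^2}{32}-o(1)\Big)\Lambda,\qquad \log N_{\rm batch}(k,D,\varepsilon)\ge\Big(\frac18-o(1)\Big)\Lambda.$$

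*Proof.* Fix $\alpha'\in(\alpha,1)$ and put $\theta=(1-\alpha')kD/8$. We compare the **flat** simulator, whose kernels all equal $1/2$, with the simulator $(a,\theta,b)$ for a uniform balanced $a$. By lemma 3.2.2(ii), their values of $\log Z$ differ by at least $\alpha'\Lambda/8-o(\Lambda)$. For large $k$ this exceeds twice the permitted error, so no output is correct for both.

Run an algorithm with $N$ queries on both simulators, using the same random numbers. As it succeeds on each with probability at least $2/3$, the runs differ with probability at least $1/3$. They can only differ if the run on the flat simulator queries a configuration with score above $\theta$. That run is independent of $a$, so lemma 3.2.1 gives

$$\tfrac13\le N(k+1)\,e^{-2\theta^2/k}. \tag{3.2}$$

Here $2\theta^2/k=(1-\alpha')^2\Lambda/32$. Letting $\alpha'\downarrow\alpha$ proves the first bound.

For the second bound, fix $\xi\in(0,1)$, put $\theta=(1-\xi)kD/4$, and compare $(a,0,\theta)$ with $(a,0,b)$. We have $D\theta-2\theta^2/k=(1-\xi^2)\Lambda/8$. By lemma 3.2.2(ii) and (iii), the two values of $\log Z$ differ by at least $\xi^2\Lambda/8-o(\Lambda)$. The simulators agree on all configurations with score at most $\theta$, and queries chosen in advance are independent of $a$. Hence (3.2) holds again, now with $2\theta^2/k=(1-\xi)^2\Lambda/8$. Let $\xi\downarrow0$. □

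# Chapter 4. Optimal Algorithms

Give each datum an arrival time $u_j\in[0,1]$ and let $f(u)$ be the value of $\log W$ on the resulting path, with ties broken by index. Changing one coordinate of $u$ changes $f$ by at most $D$, and

$$Z=\int_{[0,1]^k}e^{f(u)}\,du.$$

These are the only properties used in this chapter. One evaluation of $f$ costs $k$ queries.

Let $\pi$ be the distribution with density $e^f/Z$. Write this density as $\prod_jg_j(y_j)$, where $g_j$ is the conditional density of $y_j$ given $y_1,\dots,y_{j-1}$. Integrating over the later coordinates shows that

$$\sup g_j\le e^D\inf g_j. \tag{4.1}$$

## 4.1 Plain Monte Carlo

The following bound is an instance of the truncation argument of Chatterjee and Diaconis [2018].

**Proposition 4.1.1.** *In the regime (2.2), $\log N_{\rm batch}(k,D,\varepsilon)\le(1/8+o(1))\Lambda$.*

*Proof.* Put $\psi(s)=\log\int g_j^s$. By (4.1), $\psi''$ is the variance of a variable with range at most $D$. Thus $\int g_j\log g_j=\int_0^1s\psi''(s)\,ds\le D^2/8$.

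Let $B=\exp(\Lambda/8+\sqrt{\Lambda\log k})$. A martingale with $k$ increments of conditional range at most $D$ exceeds its mean by $r$ with probability at most $e^{-2r^2/\Lambda}$ [McDiarmid, 1989]. Applied to the centered terms of $\sum_j\log g_j(y_j)$, this gives $\pi(e^f/Z>B)\le k^{-2}$.

Let $\hat Z$ be the average of $W$ over $m=\lceil k^4B\rceil$ independent uniform paths. Splitting $e^f/Z$ at the level $B$ yields

$$\mathbb E\,|\hat Z/Z-1|\le2k^{-2}+\sqrt{B/m}\le3k^{-2}.$$

By Markov's inequality, the relative error is at most $1/(2k)$ with probability at least $1-6/k$. □

## 4.2 The Mixture Sampler

For a guess $K$ of $Z$, consider the unnormalized density

$$\omega(u)=1+e^{f(u)}/K.$$

It mixes the uniform distribution and $\pi$ in the proportion $1:\kappa$, where $\kappa=Z/K$. Such mixtures are familiar from umbrella sampling [Torrie and Valleau, 1977] and defensive importance sampling [Hesterberg, 1995].

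We run a lazy Metropolis chain $U_0,U_1,\dots$ from a uniform point. With probability $1/2$ it stays where it is. Otherwise it redraws one uniformly chosen arrival time uniformly, and accepts the proposal $u'$ with probability $\min\{1,\omega(u')/\omega(u)\}$. At equilibrium, the mean of $1/\omega$ is $1/(1+\kappa)$, which tells us whether the guess is too large or too small.

Let $0<D\le1$, $0\le\alpha\le1$ and $0<\varepsilon\le1$. With the absolute constant $C_0$ of lemma 4.3.1, put

$$G=\frac{\alpha\Lambda}8,\qquad M=\exp\Big(\frac{(1-\alpha)^2\Lambda}{32}+C_0kD^3\Big),\qquad T=\big\lceil1024\,k^4M\,(20/\varepsilon)^4\big\rceil.$$

**Algorithm 1** Path average

1. Evaluate $f$ at an arbitrary point $u_0$.
2. For each $K$ with $\log K\in f(u_0)+\frac\varepsilon2\mathbb Z$ and $|\log K-f(u_0)|\le kD+1$, run $R$ independent chains for $T$ steps.
3. Retain $K$ if the average of $1/\omega(U_T)$ over its chains is at least $1/2$.
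4. Return $e^{G/2}$ times the smallest retained $K$, or any value if none is retained.

The number $R$ is fixed in proposition 4.4.2.

## 4.3 Interpolation Between the Two Components

The chain must carry mass from the uniform distribution to $\pi$, and we now construct a route for it. The construction combines the sequential coupling of Marton [1986] with the coordinatewise interpolation used for entropy convexity by Gozlan et al. [2014]. What we need is a second-moment bound with the sharp constant.

Let $g$ be a density on $[0,1]$ and $t\in[0,1]$. Put $\eta=g-1$ and $\tau=\int\eta_+=\int\eta_-$. Generate a triple $(x,y,z)$ as follows:

- draw $x$ uniformly;
- put $y=x$ with probability $\min\{1,g(x)\}$, and otherwise draw $y$ from $\eta_+/\tau$;
- using an independent coin, put $z=y$ with probability $t$, and otherwise put $z=x$.

Then $y$ has density $g$ and $z$ has density $1+t\eta$. Define

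$$\Psi(z)=\big(1+t\eta(z)\big)\;\mathbb E\big[g(y)^{-t}e^{tD\mathbf 1\{y\ne z\}}\,\big|\,z\big]. \tag{4.2}$$

**Lemma 4.3.1.** *There is an absolute constant $C_0$ such that, if $D\le1$ and $\sup g\le e^D\inf g$, then*

$$\mathbb E\,\Psi(z)\le1+t(1-t)D^2/8+C_0D^3.$$

*Proof.* If $\tau=0$, then $\Psi=1$. Otherwise we expand in $\eta$. Since $e^{-D}\le g\le e^D$, we have $|\eta|\le2D$, and all remainders below are uniform in $g$ and $t$.

Where $\eta(z)\ge0$, we have $y=z$ and

$$\Psi=(1+t\eta)(1+\eta)^{-t}=1+t(1-t)\,\eta^2/2+O(D^3).$$

Where $\eta(z)<0$, the event $y=z$ contributes the density $1+\eta$ and the event $y\neq z$ contributes $(1-t)|\eta|$. With $m_2=\int\eta_+^2$, we obtain

$$\begin{aligned}\Psi&=(1+\eta)^{1-t}+(1-t)|\eta|\,e^{tD}\int\frac{\eta_+}{\tau}(1+\eta)^{-t}\\&=1+t(1-t)\Big[|\eta|\Big(D-\frac{m_2}\tau\Big)-\frac{\eta^2}2\Big]+O(D^3).\end{aligned}$$

In both cases $\Psi-1=O(D^2)$. Replacing the density $1+t\eta$ by $1$ in $\mathbb E(\Psi-1)$ therefore costs $O(D^3)$. Using $\int|\eta|=2\tau$, we find

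$$\mathbb E\,\Psi(z)=1+\frac{t(1-t)}2\int\big(D|\eta|-\eta^2\big)+O(D^3).$$

The integrand is at most $D^2/4$. □

Apply this construction successively to $j=1,\dots,k$, with $g=g_j$ determined by $y_1,\dots,y_{j-1}$. We obtain a uniform vector $x$, a vector $y\sim\pi$, and an interpolant $z^t$. The law of $(x,y)$ does not depend on $t$.

**Lemma 4.3.2.** *For $D\le1$ and every measurable $\gamma\ge0$,*

$$\big(\mathbb E\,\gamma(z^t)\big)^2\le\exp\Big(\frac{t(1-t)\Lambda}8+C_0kD^3\Big)\int\gamma(u)^2\Big(\frac{e^{f(u)}}Z\Big)^tdu.$$

*Proof.* Write $z=z^t$ and let $\Psi_j$ be the function (4.2) for $g_j$. Define

$$V=\prod_j\Psi_j(z_j),\qquad \zeta_j=\frac{g_j(y_j)^{-t}e^{tD\mathbf 1\{y_j\ne z_j\}}}{\Psi_j(z_j)}.$$

By lemma 4.3.1 and successive conditioning, $\mathbb EV$ is at most the exponential factor in the statement.

By (4.2), given the first $j-1$ triples, the conditional expectation of $\zeta_j\chi(z_j)$ is $\int_0^1\chi$ for any $\chi\ge0$. Integrating out $j=k,\dots,1$ gives

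$$\mathbb E\Big[\chi(z)\prod_j\zeta_j\Big]=\int\chi(u)\,du \tag{4.3}$$

for any $\chi\ge0$ on $[0,1]^k$.

We have $\prod_jg_j(y_j)=e^{f(y)}/Z$ and $f(y)\le f(z)+D\,\#\{j:y_j\ne z_j\}$. Hence $1/V\le(e^{f(z)}/Z)^t\prod_j\zeta_j$. Equation (4.3) with $\chi=\gamma^2(e^f/Z)^t$ shows that

$$\mathbb E\big[\gamma(z)^2/V\big]\le\int\gamma^2(e^f/Z)^t.$$

The Cauchy–Schwarz inequality $(\mathbb E\gamma)^2\le\mathbb EV\cdot\mathbb E[\gamma^2/V]$ completes the proof. □

## 4.4 Accuracy of the Estimator

We use the interpolation as a flow, in the spirit of Diaconis and Stroock [1991].

**Lemma 4.4.1.** *Let $r=\mathbb E[1/\omega(U_T)]$. Then $r\ge1/(1+\kappa)$. If $\kappa\ge e^G$, then also $r\le1/(1+\kappa)+\varepsilon/20$.*

*Proof.* The transition operator $P$ is self-adjoint on $L^2(\omega\,du)$, and laziness puts its spectrum in $[0,1]$. Write $u^{j\leftarrow v}$ for $u$ with coordinate $j$ replaced by $v$. The Dirichlet form is

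$$\mathcal E(\varphi)=\langle\varphi,(1-P)\varphi\rangle=\frac1{4k}\sum_j\iint\min\{\omega(u),\omega(u^{j\leftarrow v})\}\big(\varphi(u)-\varphi(u^{j\leftarrow v})\big)^2du\,dv.$$

Put $\varphi_0=1/\omega$ and $\varphi=P^T\varphi_0$, so that $0\le\varphi\le1$. Projecting $\varphi_0$ on the constants gives

$$r=\int\varphi\,du=\langle\varphi_0,P^T\varphi_0\rangle\ge\frac{\langle\varphi_0,1\rangle^2}{\langle1,1\rangle}=\frac1{1+\kappa}.$$

For the second claim, note that $\langle\varphi_0,\varphi_0\rangle\le1$ and $(1-\lambda)\lambda^{2T}\le1/T$ on $[0,1]$. Hence $\mathcal E(\varphi)\le1/T$. Invariance gives $\langle\varphi,1\rangle=1$, that is $r+\kappa\int\varphi\,d\pi=1$. With $\Phi(t)=\mathbb E\,\varphi(z^t)$, this becomes

$$r-\frac1{1+\kappa}=\frac\kappa{1+\kappa}\big(\Phi(0)-\Phi(1)\big). \tag{4.4}$$

Define $\gamma_j(u)=|\varphi(u)-\int\varphi(u^{j\leftarrow v})\,dv|$ and $\gamma=\sum_j\gamma_j$. As $\omega(u)\le e^D\omega(u^{j\leftarrow v})$, the Cauchy–Schwarz inequality yields

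$$\int\gamma^2\omega\le4e^Dk^2\,\mathcal E(\varphi)\le16k^2/T.$$

Next, $(e^f/Z)^t=\kappa^{-t}(e^f/K)^t\le e^{-tG}\omega$ and

$$\max_t\big[t(1-t)\Lambda/8-tG\big]=(1-\alpha)^2\Lambda/32.$$

Lemma 4.3.2 therefore gives, for all $t$,

$$\mathbb E\,\gamma(z^t)\le4k\sqrt{M/T}. \tag{4.5}$$

Given $(x,y)$, the coordinates of $z=z^t$ are selected by independent coins. Consequently

$$\Phi'(t)=\sum_j\mathbb E\big[\varphi(z^{j\leftarrow y_j})-\varphi(z^{j\leftarrow x_j})\big],$$

and in particular $|\Phi'|\le k$. The absolute value of the $j$-th difference is also at most $\gamma_j(z^{j\leftarrow y_j})+\gamma_j(z^{j\leftarrow x_j})$. Since

$$\mathbb E\gamma_j(z)=t\,\mathbb E\gamma_j(z^{j\leftarrow y_j})+(1-t)\,\mathbb E\gamma_j(z^{j\leftarrow x_j}),$$

we obtain $|\Phi'(t)|\le\mathbb E\gamma(z^t)/\min(t,1-t)$.

Take $s=\varepsilon/(80k)$. We use the last bound and (4.5) on $[s,1-s]$, and the bound $k$ elsewhere. By the choice of $T$,

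$$|\Phi(1)-\Phi(0)|\le2ks+\frac{4k}s\sqrt{M/T}\le\frac\varepsilon{40}+\frac\varepsilon{40}.$$

Inserting this into (4.4) proves the claim. □

**Proposition 4.4.2.** *Let $0<D\le1$, $0\le\alpha\le1$ and $0<\varepsilon\le1$. With probability at least $9/10$, algorithm 1 satisfies $|\log\hat Z-\log Z|\le\alpha\Lambda/16+\varepsilon$. For an absolute constant $C$, it uses at most*

$$(2k/\varepsilon)^C\exp\big((1-\alpha)^2\Lambda/32+C_0kD^3\big)$$

*queries.*

*Proof.* There are $O(k/\varepsilon)$ guesses. By Hoeffding's inequality, we can choose $R=O(\varepsilon^{-2}\log(2k/\varepsilon))$ such that, with probability at least $9/10$, every average differs from its mean by less than $\varepsilon/20$. Assume that this is the case.

We have $1/(1+e^{-\varepsilon/2})\ge1/2+\varepsilon/10$ and $1/(1+e^{\varepsilon/2})\le1/2-\varepsilon/10$. By lemma 4.4.1, all guesses with $\kappa\le e^{-\varepsilon/2}$ are retained, and all guesses with $\kappa\ge e^{G+\varepsilon/2}$ are rejected.

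Since $|\log Z-f(u_0)|\le kD$, some guess satisfies $\varepsilon/2\le\log(K/Z)\le\varepsilon$. The smallest retained guess thus obeys $-G-\varepsilon/2\le\log(K/Z)\le\varepsilon$, and the output has error at most $G/2+\varepsilon$. Each chain costs at most $k(T+1)$ queries. □

In the regime (2.2) we have $kD^3=o(\Lambda)$. Propositions 3.3.1, 4.1.1 and 4.4.2 therefore combine into the main result.

**Theorem 4.4.3.** *Let $k\to\infty$, $D\to0$, $kD^2/\log k\to\infty$ and $1/k\le\varepsilon\le1$. For every fixed $0\le\alpha<1$,*

$$\log N\Big(k,D,\frac{\alpha kD^2}{16}+\varepsilon\Big)=\Big(\frac{(1-\alpha)^2}{32}+o(1)\Big)kD^2.$$

*Furthermore,*

$$\log N_{\rm batch}(k,D,\varepsilon)=\Big(\frac18+o(1)\Big)kD^2.$$

The algorithms only evaluate $f$, and in the difficult examples an evaluation of $f$ amounts to $k$ queries. The same exponents thus describe the cost of computing $\int e^f$ from values of an arbitrary measurable $f$ on $[0,1]^k$ whose coordinatewise differences are at most $D$.

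# Chapter 5. Consequences for PoPEx

## 5.1 Number of Conditioning Data

If $D\le1$ and $kD^2=O(\log k)$, proposition 4.4.2 gives accurate weights at polynomial cost, however strongly the data depend on each other.

In the regime (2.2), no method with $e^{o(kD^2)}$ queries can guarantee an error factor of $\exp(\alpha kD^2/16)$ for a fixed $\alpha<1$. This includes the product formula with marginals estimated from polynomially many simulations. For small $D$, polynomial-cost repairs of the weights therefore extend, in the worst case, to an order of $D^{-2}\log(1/D)$ conditioning data and no further.

## 5.2 Predictions

One might hope to avoid the lower bound with a sampler that needs no weights. The next statement excludes this. The prior is the law of an unconditioned simulation.

**Corollary 5.2.1.** *In the regime (2.2), consider a binary grid of $k$ pixels, the model $\mathbf v=(1,\dots,1)$, and the likelihood with $L(\mathbf v)=2^k/k$ and $L=1$ elsewhere. Suppose that a method estimates the posterior probability of $\mathbf v$ within $1/3$, with probability at least $2/3$, for every simulator whose sensitivity on $\mathbf v$ is at most $D$. Then it needs $\exp\big((1/32-o(1))kD^2\big)$ queries or conditional simulations in the worst case.*

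*Proof.* The prior probability of $\mathbf v$ is $Z$, so its posterior odds are $2^kZ/(k(1-Z))$. They tend to $0$ for the flat simulator. For the simulator $(a,\theta,b)$ with $\theta=(1-\alpha')kD/8$ and fixed $\alpha'\in(0,1)$, they tend to infinity by lemma 3.2.2(ii). No answer is correct for both.

A conditional simulation can be reproduced with at most $k$ queries. Hence (3.2) applies with an additional factor $k$. Let $\alpha'\downarrow0$. □

## 5.3 Simulators That Only Draw Values

Some tools draw the value of a chosen pixel without reporting its probability. Suppose that $p(S,i)\ge\beta$ for all $S$ and $i$, that $D\le1/2$ and that $k\ge4$.

When a value $p(S,i)$ is first needed, estimate it from $O(k^5/(\beta\varepsilon^2))$ draws and store the result. We may regard the whole table, which has at most $k2^k$ entries, as drawn in advance. By Chernoff's inequality, all its logarithms are correct within $\varepsilon/k^2$ with probability at least $9/10$.

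The table then has sensitivity at most $D+2\varepsilon/k$, and its value of $\log Z$ is within $\varepsilon/k$ of the true one. Algorithm 1 can be run on this table. For fixed $\beta$, the cost grows only by a polynomial factor.

# Chapter 6. Discussion and Conclusion

We determined the exponential cost of the exact PoPEx weight for weakly path-dependent simulators. The fourth root has a simple explanation in the example of chapter 3. The paths that dominate the average have score about $kD/4$, and finding one by chance takes about $\exp(kD^2/8)$ trials. To dominate, however, they need a reward that already starts to grow at half of this score. Halving the deviation divides its exponent by four. Lemma 4.3.2 shows that no function with the same sensitivity can hide its mass better.

### Limitations

The results concern the worst case under oracle access. The difficult simulators are not derived from a training image, and a particular geostatistical tool may be much easier. The polynomial factor in algorithm 1 is large, so we claim no practical gain for the roughly twenty data used in the experiments of Jäggli [2018]. Finally, we studied the weight as defined there. Whether placing the hard data first reproduces the true conditional prior is a separate question.

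### Open Questions

- *Rounds:* One batch gives the constant $1/8$ and full adaptivity gives $1/32$. Which constant belongs to a fixed number of parallel rounds?
- *Strong path dependence:* What is the exact exponent when $D$ is fixed?
- *Training images:* Does an exponential lower bound persist for stationary simulators with a bounded search neighborhood?

# Bibliography

T. Adar. Tight simulation of a distribution using conditional samples. arXiv:2506.18444, 2025.

T. Adar, E. Fischer, and A. Levi. Optimal mass estimation in the conditional sampling model. arXiv:2503.12518, 2025.

A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, 1(1), 1991.

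U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Displacement convexity of entropy and related inequalities on graphs. *Probability Theory and Related Fields*, 160, 2014.

D. G. Harris and V. Kolmogorov. Simple parallel estimation of the partition ratio for Gibbs distributions. arXiv:2505.18324, 2025.

T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37(2), 1995.

C. Jäggli. *PoPEx – An adaptive conditional sampler for solving inverse problems in hydrogeology*. PhD thesis, University of Neuchâtel, 2018.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

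G. M. Torrie and J. P. Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: Umbrella sampling. *Journal of Computational Physics*, 23(2), 1977.

B. Uria, I. Murray, and H. Larochelle. A deep and tractable density estimator. In *International Conference on Machine Learning*, 2014.
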